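# QUASI OPTIMALITY OF DYNAMICAL LOW-RANK APPROXIMATION VIA THE NORMAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Koch and Lubich on the local quasi optimality of the dynamical low-rank approximation of a given time-dependent matrix. As in that theorem, the approximation starts from the best one, the best-approximation error is small compared with the $r$th singular value, and the estimate holds as long as the error bound stays small. The proof follows the defect of the dynamical approximation in the normal equations of the best-approximation problem. The product rule bounds this defect, and elementary matrix algebra converts it into an error bound. No curvature estimate is needed, and the best approximation is never differentiated. The resulting bound is at most half the original one.

## 1. Introduction

A continuously differentiable family of matrices $A(t)\in\mathbb R^{m\times n}$, $0\le t\le\bar t$, can be approximated on the manifold $\mathcal M_r$ of rank-$r$ matrices by fitting either its values or its derivatives. In the Frobenius norm, the first choice gives a best approximation,

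$$X(t)\in\mathcal M_r\quad\text{with}\quad\|X(t)-A(t)\|\ \text{minimal}. \tag{1.1}$$

The second gives the dynamical low-rank approximation $Y(t)\in\mathcal M_r$ of Koch and Lubich [4],

$$\dot Y(t)\in T_{Y(t)}\mathcal M_r\quad\text{with}\quad\|\dot Y(t)-\dot A(t)\|\ \text{minimal},\qquad Y(0)=X(0). \tag{1.2}$$

Their main result [4, Theorem 5.1] compares the two. Let $X$ be continuously differentiable, and let $\|\dot A\|_2\le\mu$, $\sigma_r(X)\ge\rho>0$, and $\|X-A\|\le\frac1{16}\rho$ on $[0,\bar t\,]$. Then

$$\|Y(t)-X(t)\|\le 2\beta e^{\beta t}\int_0^t\|X(s)-A(s)\|\,ds,\qquad\beta=8\mu\rho^{-1}, \tag{1.3}$$

for those $t\le\bar t$ at which the right-hand side is at most $\frac18\rho$.

The proofs of such estimates known to us subtract differential equations for $Y$ and $X$ and apply Gronwall's inequality. With $P(Y)$ the orthogonal projection onto $T_Y\mathcal M_r$, this takes three preparatory steps:

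(a) The variation of $P(Y)$ with $Y$, that is, the curvature of $\mathcal M_r$, is estimated.

(b) The optimality condition $P(X)(X-A)=0$ is differentiated in time, which brings in the derivative of $P$.

(c) The resulting operator equation is solved for $\dot X$, and the deviation of $\dot X$ from $P(X)\dot A$ is estimated.

This pattern appears in Lubich's analysis of variational approximations in quantum dynamics [5] and has been carried over to tensor formats [7]. In [4], step (a) is the longest and uses an auxiliary differential equation for a path from $X$ to $Y$. Much shorter derivations of curvature bounds are now available; see Wei, Cai, Chan, and Leung [9, section 4.1] and Bachmayr, Eisenmann, Kieri, and Uschmajew [1, Appendix]. They shorten (a) and leave (b) and (c) in place. Feppon and Lermusiaux [2] carry out (b) and (c) exactly by computing the principal curvatures of $\mathcal M_r$. They obtain an error bound in terms of the gap $\sigma_r(A)-\sigma_{r+1}(A)$, in a more general setting than ours.

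Here we prove (1.3) without any of the three steps, by exchanging the roles of $X$ and $Y$. The earlier proofs show that $X$ nearly satisfies the differential equation of $Y$. We show that $Y$ nearly satisfies the algebraic equations of $X$, namely

$$X^T(A-X)=0,\qquad(A-X)X^T=0.$$

These equations are polynomial, so the defect of $Y$ can be differentiated by the product rule. Condition (1.2) removes one of the two terms, and the other is of the size of $A-Y$.

Two of the ingredients have precedents. Estimating an error in the singular value decomposition by a left and a right residual goes back to Wedin [8], and Lemma 2.2 below is an elementary bound of that kind. Its proof pairs the column space of one rank-$r$ matrix with the row space of another, a device that also occurs in the exactness proof of Lubich and Oseledets [6, Theorem 4.1]. We do not invoke either result.

Section 2 contains the normal equations and two lemmas on the defect. In section 3 we combine the lemmas to prove the theorem and note an a posteriori bound that comes with the proof.

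*Notation.* We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_r$ for the $r$th largest singular value. We use $\|BC\|\le\|B\|_2\|C\|\le\|B\|\,\|C\|$, its transposed form, and Weyl's inequality $|\sigma_r(B)-\sigma_r(C)|\le\|B-C\|_2$ [3, section 3.3]. If $U$ has orthonormal columns, then $P_U=UU^T$ and $P_U^\perp=I-P_U$.

## 2. Normal equations and defect bounds

**2.1. The normal equations.** We first recall the standard description of the tangent space. Write $Y\in\mathcal M_r$ as $Y=USV^T$, where $U$ and $V$ have $r$ orthonormal columns and $S$ is invertible. In orthonormal bases that extend these columns, $Y$ is the block matrix $\operatorname{diag}(S,0)$. A nearby matrix $Z$ has rank $r$ exactly when $Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}$, and this expression is of second order in $Z-Y$. Hence $T_Y\mathcal M_r$ consists of the matrices with zero $(2,2)$ block, and (1.2) is the differential equation

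$$\dot Y=\dot A-P_U^\perp\dot AP_V^\perp. \tag{2.1}$$

Its right-hand side is smooth in $Y\in\mathcal M_r$ and continuous in $t$. It therefore has a unique local solution, which can be continued as long as it stays in a compact subset of $\mathcal M_r$.

A matrix $N$ orthogonal to $T_Y\mathcal M_r$ has only a $(2,2)$ block, so that $Y^TN=0$ and $NY^T=0$. By minimality, $A-X$ is orthogonal to $T_X\mathcal M_r$, and $\dot A-\dot Y$ is orthogonal to $T_Y\mathcal M_r$. This gives

$$X^T(A-X)=0,\qquad(A-X)X^T=0, \tag{2.2}$$

$$Y^T(\dot A-\dot Y)=0,\qquad(\dot A-\dot Y)Y^T=0. \tag{2.3}$$

We measure the failure of $Y$ to satisfy (2.2) by the *defect*

$$\delta=\|Y^TR\|+\|RY^T\|,\qquad\text{where } R=A-Y.$$

**2.2. Growth of the defect.** The first estimate does not involve the singular values of $X$ or $Y$.

**Lemma 2.1.** *If $Y$ solves (1.2) on $[0,t]$ and $\|\dot A\|_2\le\mu$ there, then*

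$$\delta(t)\le4\mu\int_0^t\|R(s)\|\,ds.$$

*Proof.* The product rule and (2.3) give

$$\frac{d}{dt}(Y^TR)=\dot Y^TR,\qquad\frac{d}{dt}(RY^T)=R\dot Y^T.$$

By (2.1) we have $\|\dot Y\|_2\le2\mu$, so each derivative has norm at most $2\mu\|R\|$. Both $Y^TR$ and $RY^T$ vanish at time $0$, by (2.2) and $Y(0)=X(0)$. ∎

**2.3. From the defect to the error.** The second estimate concerns fixed matrices.

**Lemma 2.2.** *Let $X\in\mathcal M_r$ be a best approximation to $A$ with $\sigma_r(X)\ge\rho>0$. If $Y\in\mathcal M_r$ satisfies $\|A-Y\|\le\frac16\rho$, then $\sigma_r(Y)\ge\frac56\rho$ and*

$$\|Y-X\|\le2\rho^{-1}\delta.$$

*Proof.* Put $N=A-X$ and $E=Y-X=N-R$. By (2.2) we have $A^TA=X^TX+N^TN$, so $\sigma_r(A)\ge\rho$. Weyl's inequality then gives $\sigma_r(Y)\ge\frac56\rho$.

(a) Write $Y=USV^T$ and $X=U_0S_0V_0^T$ as in section 2.1. Since $P_U^\perp Y=0$ and $XP_{V_0}^\perp=0$, we have $P_U^\perp EP_{V_0}^\perp=0$, that is, $E=P_UE+P_U^\perp EP_{V_0}$. Hence $\|E\|\le\|U^TE\|+\|EV_0\|$. All singular values of $S$ and $S_0$ are at least $\frac56\rho$, and so

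$$\tfrac56\rho\,\|E\|\le\|S^TU^TE\|+\|EV_0S_0^T\|=\|Y^TE\|+\|EX^T\|. \tag{2.4}$$

(b) Since $X^TN=0$ and $NX^T=0$,

$$Y^TE=Y^TN-Y^TR=E^TN-Y^TR,\qquad EX^T=-RX^T=RE^T-RY^T.$$

As $X$ is a best approximation, $\|N\|\le\|R\|\le\frac16\rho$. The right-hand side of (2.4) is therefore at most $\frac13\rho\|E\|+\delta$, which leaves $\frac12\rho\|E\|\le\delta$. ∎

## 3. Approximation properties

**3.1. Local quasi optimality.** The two lemmas reduce the theorem to a scalar linear differential inequality.

**Theorem 3.1.** *Let $A$ be continuously differentiable on $[0,\bar t\,]$. For each $t$ in this interval, let $X(t)\in\mathcal M_r$ be a best approximation to $A(t)$, and assume*

$$\|\dot A(t)\|_2\le\mu,\qquad\sigma_r(X(t))\ge\rho>0,\qquad d(t):=\|X(t)-A(t)\|\le\tfrac1{16}\rho.$$

*Put $\beta=8\mu\rho^{-1}$. Then the solution of (1.2) exists and satisfies*

$$\|Y(t)-X(t)\|\le b(t):=\beta\int_0^te^{\beta(t-s)}d(s)\,ds \tag{3.1}$$

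*for all $t\le\bar t$ with $b(t)\le\frac1{16}\rho$. In particular, (1.3) holds for all $t\le\bar t$ at which its right-hand side is at most $\frac18\rho$.*

*Proof.* The function $d(t)$ is the distance from $A(t)$ to $\mathcal M_r$, hence continuous, and $b$ is nondecreasing. Fix $T\le\bar t$ with $b(T)\le\frac1{16}\rho$.

(a) Consider an interval $[0,\tau]\subset[0,T]$ on which $Y$ exists and $\|R\|\le\frac16\rho$. There, Lemmas 2.1 and 2.2 give

$$\|Y(t)-X(t)\|\le z(t):=\beta\int_0^t\|R(s)\|\,ds.$$

Since $\|R\|\le\|Y-X\|+d$, we have $\dot z\le\beta(z+d)$ with $z(0)=0$. Multiplying by $e^{-\beta t}$ and integrating yields $z\le b$. This proves (3.1) on $[0,\tau]$.

(b) On such an interval it follows that $\|R\|\le b+d\le\frac18\rho$. Since $\|R(0)\|\le\frac1{16}\rho$, there is no first time in $[0,T]$ at which $\|R\|$ reaches $\frac16\rho$. Thus $Y$ remains bounded and, by Lemma 2.2, satisfies $\sigma_r(Y)\ge\frac56\rho$. It stays in a compact subset of $\mathcal M_r$, so it exists on $[0,T]$, and (a) applies with $\tau=T$.

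The last assertion follows because $b(t)$ is at most half the right-hand side of (1.3). ∎

Theorem 3.1 contains [4, Theorem 5.1], with the same $\beta$, the same spectral-norm bound on $\dot A$, and a time interval at least as long. Differentiability of $X$ is left out of the hypotheses because the proof does not use it. This does not enlarge the class of admissible $A$: the other hypotheses force $\sigma_r(A)>\sigma_{r+1}(A)$, and under this condition the best approximation is known to depend smoothly on $A$ [2].

**3.2. An a posteriori bound.** Lemma 2.2 can also be applied at the final time alone. No lower bound on the singular values at earlier times then enters.

**Corollary 3.2.** *Suppose that (1.2) has a solution in $\mathcal M_r$ on $[0,t]$ and that $\|\dot A\|_2\le\mu$ there. If $X(t)\in\mathcal M_r$ is a best approximation to $A(t)$ and $\|A(t)-Y(t)\|\le\frac16\sigma_r(X(t))$, then*

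$$\|Y(t)-X(t)\|\le\frac{8\mu}{\sigma_r(X(t))}\int_0^t\|A(s)-Y(s)\|\,ds.$$

*Proof.* Apply Lemma 2.2 with $\rho=\sigma_r(X(t))$ and insert the bound of Lemma 2.1. ∎

## 4. Conclusions and outlook

Local quasi optimality rests on the identity $\frac{d}{dt}\big(Y^T(A-Y)\big)=\dot Y^T(A-Y)$ and its counterpart for $(A-Y)Y^T$. They show that the dynamical approximation drifts from the normal equations at a rate bounded by a multiple of its own error. The smallest singular value enters only when this defect is converted into a distance at a fixed time.

We have treated a given matrix function $A(t)$. The further estimates of [4], which assume a remainder with small derivative or concern matrix differential equations $\dot A=F(A)$, are not reproved here. We leave open whether a defect argument also shortens their proofs, or those for tensor formats.
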